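# How Many False Positives Can a Warm Start Have? Sharp Thresholds for Spike-and-Slab Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing warm-start bounds for spike-and-slab Gibbs samplers grow exponentially with the number of false positives in the initial model. For Gaussian designs we show that the true dependence is a sharp transition at an explicit constant times $n/\log p$. Below it, the collapsed Gibbs sampler converges in $O(\log n)$ sweeps from every start that contains the true support. Above it, there are starts from which the blocked Gibbs sampler and every local sampler need time $e^{\Omega(n)}$. We also find the exact exponent of the initial posterior probability that guarantees polynomial-time convergence, and the largest cap on model size under which add-delete-swap mixes rapidly.

## 1. Introduction

We study sampling for the sparse linear model $y=X\beta^*+\epsilon$, where $X\in\mathbb R^{n\times p}$, $\epsilon\sim\mathcal N(0,I_n)$, and the fixed vector $\beta^*$ has support $z^*$ of size $k$. The target is the spike-and-slab posterior with sparsified likelihood [2, 9],

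$$\pi(\beta,z)\propto e^{-\frac12\|y-X_z\beta_z\|^2}\prod_{j\in z}q\,\mathcal N(\beta_j;0,\tau_1^2)\prod_{j\notin z}(1-q)\,\mathcal N(\beta_j;0,\tau_0^2).\tag{1.1}$$

We use Jiang's scaling [9]: $q/(1-q)=p^{-1-\delta}$, $\tau_1=p/\sqrt n$ and $\tau_0=1/\sqrt n$. The $z$-marginal of (1.1) is also the model posterior under a point-mass spike.

Jiang analyzes a blocked Gibbs sampler started from a model that contains $z^*$ and $t$ false positives. The bound grows like $p^{\Theta(t)}$, and the stochastic localization sampler of the same paper costs $e^{\Theta(t)}$. Neither is polynomial for $t\gg\log p$. How many false positives can a warm start really have?

For a Gaussian design with $\log n/\log p\to\alpha\in[0,1)$, the answer is governed by two constants. Put

$$L=(2+\delta)\log p,\qquad \kappa=\frac{1-\alpha}{2+\delta}<\frac12,\qquad \Psi(g,\rho)=g-1-\log g-\log(1-\rho),$$

$$w_*=\inf\frac\rho g,\qquad c_*=\frac12\inf\Big(\frac\rho g-\rho\Big),\tag{1.2}$$

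where both infima are over $g>0$ and $0<\rho<1$ with $\Psi(g,\rho)\le\kappa\rho/g$. Let $t_*=w_*n/(2L)$. Under $\beta$-min conditions we prove three sharp thresholds.

1. **False positives.** From every $z_0\supset z^*$ with at most $(1-\zeta)t_*$ false positives, collapsed Gibbs converges in $O(p\log n)$ single-site updates. From some $z_0\supset z^*$ with at most $(1+\zeta)t_*$ false positives, it needs $e^{\Omega(n)}$.
2. **Posterior probability.** Blocked and collapsed Gibbs converge in polynomial time from every $z_0$ with $\pi(z_0)\ge e^{-(c_*-\zeta)n}$, even if $z_0$ has false negatives. From some $z_0$ with $\pi(z_0)\ge e^{-(c_*+\zeta)n}$, both need $e^{\Omega(n)}$.
3. **Cap on model size.** Add-delete-swap has polynomial worst-case mixing time with cap $(1-\zeta)t_*$, and exponential mixing time with cap $(1+\zeta)t_*$.

Here $\zeta>0$ is any small constant, and the starts may depend on the data in any way. For $\delta=1$ and $\alpha=0$ we have $t_*\approx1.22\,n/\log p$ and $c_*\approx3.42$.

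The obstruction comes from the noise. There are $e^{\Theta(n)}$ sets of $t\asymp n/\log p$ null columns. Some of them have a small Gram eigenvalue $g$ in a direction that explains a fraction $\rho$ of the noise, so their fitted coefficients have squared norm $\rho/g$. Once this exceeds $2Lt/n$, the columns appear to be worth their prior penalty $L$, and the sampler keeps them.

### 1.1 Related Literature

Yang, Wainwright and Jordan [17] prove rapid mixing of add-delete-swap for a $g$-prior, under design conditions and a cap that is a small multiple of $n/\log p$. They also give a slowly mixing example without a cap. Pollard and Yang [13] replace the cap by jumps back to an initial estimate.

Atchadé [3] treats warm starts for the full-likelihood posterior through approximate spectral gaps, building on [12]. His bound is also $p^{\Theta(t)}$, and he leaves open both its tightness and the effect of false negatives. Jiang [9] adapts this method to (1.1). Chang and Zhou [4] combine restricted spectral gaps with multicommodity flows [14]. They assume that every state in a suitable set has a neighbor that is more probable by a factor exceeding the neighborhood size. We also use flows, but near the threshold we have only a factor $p^{\theta}$ with $\theta$ arbitrarily small. These works give sufficient conditions and do not locate a transition.

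The bottlenecks for sparse regression in [5, 8] separate the truth from supports that have little overlap with it. Our traps contain all of $z^*$, and they exist however large $n/(k\log p)$ is. They can be viewed as a large-deviation form of Freedman's screening paradox [6]. Their construction borrows planting [1], the column partition of sparse regression codes [16], and the idea of upgrading a subexponential estimate by concentration [7]. The samplers of [10, 11] address the different problem of removing $\beta$-min conditions.

### 1.2 Notation & Outline

Models are subsets of $[p]$, and $z\pm j$ denotes addition or deletion of $j$. We measure the size of a set $A$ by $w(A)=2L|A|/n$. The letter $F$ always denotes a set disjoint from $z^*$. Matrix norms are operator norms unless stated otherwise. "With high probability" refers to $(X,\epsilon)$ as $n\to\infty$, and all $o(\cdot)$ terms are uniform over the models considered. The positive constants $c,C$ may depend on the fixed parameters of a statement, but not on auxiliary parameters that are still to be chosen.

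Section 2 proves the upper bounds (Theorems 2.6 and 2.8), and Section 3 proves the lower bounds (Theorem 3.3). Both use an event $\mathcal E$, which Section 4 shows to hold with high probability.

## 2. Gibbs Samplers Below the Threshold

### 2.1 Preliminaries: Samplers and Ridge Fits

The following is in force throughout.

**Assumption 2.1.** The entries of $X$ are i.i.d. $\mathcal N(0,1)$ and independent of $\epsilon$. The prior is as in Section 1 with $\delta>0$ fixed. Moreover $\log n/\log p\to\alpha\in[0,1)$, $k\ge1$, $k\log p=o(n)$ and $\|\beta^*\|\le\tau_1$.

We consider three chains on models. All are reversible and positive semidefinite.

- *Blocked Gibbs* draws $\beta\sim\pi(\cdot\mid z)$ and then $z\sim\pi(\cdot\mid\beta)$. Up to laziness, this is the chain analyzed in [9].
- *Collapsed Gibbs* picks $j$ uniformly and redraws the indicator $z_j$ from $\pi(z_j\mid z_{-j})$.
- *Add-delete-swap with cap $u$* is the lazy Metropolis chain for $\pi(\cdot\mid |z|\le u)$. With equal probabilities it proposes a uniform flip, or a uniform exchange of an included and an excluded variable.

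Let $G=X^\top X/n+p^{-2}I$. Let $b(z)$ minimize $\|y-Xb\|^2+\|b\|^2/\tau_1^2$ over vectors supported on $z$, let $R(z)$ be the minimum, and put $r(z)=y-Xb(z)$. Gaussian integration gives

$$\pi(z)=W(z)/Z,\qquad W(z)=e^{-L|z|}\det(G_z)^{-1/2}e^{-R(z)/2}.\tag{2.1}$$

Given $z$, we have $\beta_z\sim\mathcal N(b(z),(nG_z)^{-1})$, and the other coordinates are independent $\mathcal N(0,1/n)$.

For $z\subset z'$ and $D=z'\setminus z$, write $G_{D|z}$ for the Schur complement. Its eigenvalues lie between the extreme eigenvalues of $G_{z'}$. The normal equations give

$$\begin{gathered}b_D(z')=(nG_{D|z})^{-1}X_D^\top r(z),\\ R(z)-R(z')=n\|G^{1/2}(b(z)-b(z'))\|^2=n\,b_D(z')^\top G_{D|z}\,b_D(z').\end{gathered}\tag{2.2}$$

The odds of adding $j\notin z$ are

$$Q_j(z)=\frac{\pi(z+j)}{\pi(z)}=e^{-L}G_{j|z}^{-1/2}e^{(R(z)-R(z+j))/2}.\tag{2.3}$$

**Lemma 2.2.** (i) We have $0<2c_*\le w_*\le2c_*+1<\infty$. The infima in (1.2) do not change if the constraint is made strict.

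(ii) If $\Psi(g,\rho)\le\kappa w$ and $0<w\le\rho/g$, then $w\ge w_*$ and $(1-\kappa)w+\Psi(g,\rho)-\rho\ge2c_*$.

*Proof.* Fix $\rho\in(0,1)$ and put $h(s)=\kappa\rho s-\Psi(1/s,\rho)$. Since $\Psi>\rho$, the function $h$ is negative on $(0,1/\kappa]$. For $s\ge1/\kappa>2$ we have $h''(s)=(s-2)/s^3>0$, and $h(s)\to\infty$. Hence $h$ has a unique zero $s_\rho>1/\kappa$ and is positive beyond it.

Both infima may therefore be taken along $g=1/s_\rho$, and each such point is a limit of strictly feasible points. On this curve, $\kappa\rho s_\rho=\Psi\ge\kappa-1-\log\kappa>0$ and $\rho s_\rho-\rho\ge(1-\kappa)\rho s_\rho$. This gives (i).

In (ii) the pair $(g,\rho)$ is feasible, so $g\le1/s_\rho<1$. Since $\Psi$ decreases in $g$ on $(0,1)$, we get $\kappa w\ge\Psi(g,\rho)\ge\kappa\rho s_\rho$. Both claims follow. ∎

Minimizing $\Psi$ at fixed $\rho/g$ gives $g=1-\gamma$ and $\rho=\gamma/(1+\gamma)$ for some $\gamma\in(0,1)$. Thus $w_*=\gamma/(1-\gamma^2)$, where $\gamma$ is the smallest positive root of

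$$2\operatorname{artanh}\gamma-\gamma=\frac{\kappa\gamma}{1-\gamma^2}.$$

### 2.2 The Posterior Landscape

Let $a(F)=\sum_{j\notin z^*\cup F}\min\{1,Q_j(z^*\cup F)\}$, and let $\eta_n=(kL/n)^{1/3}$. For a constant $K$, define $\mathcal E$ to be the event that the following hold, with $F$ ranging over all sets with $w(F)\le K$.

**(E1)** Every eigenvalue $g$ of $G_{z^*\cup F}$ satisfies $g-1-\log g\le\kappa w(F)+o(1)$. In particular these eigenvalues lie in $[c,C]$, the determinants in (2.1) are $e^{o(n)}$, and $G_{jj}=1+o(1)$ for all $j$.

**(E2)** There are $g_F>0$ and $\rho_F\in[0,1)$ with

$$R(z^*\cup F)=n(1-\rho_F)+o(n),\qquad\|b(z^*\cup F)-\beta^*\|^2=\rho_F/g_F+o(1),$$

such that $\Psi_F=\Psi(g_F,\rho_F)$ satisfies

$$\sum_F\exp\Big\{\frac n2\big(\Psi_F-\kappa w(F)\big)+(1-\kappa)L\,a(F)\Big\}\le e^{o(n)}.\tag{2.4}$$

**(E3)** We have $R(z^*)\le(1+\eta_n/2)n$. If $w(z\setminus z^*)\le K$ and $R(z)\le(1+\eta_n)n$, then

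$$\sum_{j\notin z\cup z^*}\min\{1,p^{\delta/8}Q_j(z)\}\le\frac{\max\{|z\triangle z^*|,1\}}{1+\delta/2}.$$

**(E4)** We have $(X_j^\top r(z^*))^2\le nL$ for all $j\notin z^*$, and $\|b(z^*)-\beta^*\|_\infty\le C\sqrt{L/n}$.

For the rest of this section, fix $\zeta\in(0,c_*)$ and $K\ge w_*$ with $\delta K/(4+2\delta)\ge c_*+1$. We work on $\mathcal E$ with $n$ large.

Given $\theta\in(0,\min\{\delta,1/4\})$, call $F$ *tame* if

$$w(F)\le K\quad\text{and}\quad\|b_F(z^*\cup F)\|^2\le(1-\theta)w(F).$$

Let $\mathcal B$ be the set of models $z$ for which $z\setminus z^*$ is not tame.

**Lemma 2.3.** We have $Z=e^{-n/2+o(n)}$. If $\theta$ is a small enough constant, then every $F$ with $w(F)\le w_*-\zeta$ is tame, and $\pi(\mathcal B)\le e^{-(c_*-\zeta/2)n}$.

*Proof.* Write $w=w(F)$. If $w\le1/100$, the eigenvalues in (E1) are at least $0.9$. Then (2.2) and (E4) give $\|b_F(z^*\cup F)\|^2\le|F|L/(0.81n)\le3w/4$, so $F$ is tame.

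Suppose $1/100\le w\le K$ and $F$ is not tame. By (E2),

$$\Psi_F\le\kappa w+o(1),\qquad\rho_F/g_F\ge(1-\theta)w-o(1).$$

The triples $(w,g_F,\rho_F)$ stay in a compact set. Their limit points as $\theta\to0$ and $n\to\infty$ satisfy the hypothesis of Lemma 2.2(ii). So for small $\theta$,

$$w>w_*-\zeta,\qquad I_F:=(1-\kappa)w+\Psi_F-\rho_F\ge2c_*-\zeta/2.$$

For any $F$ with $w\le K$, each of the $2^k=e^{o(n)}$ models with $z\setminus z^*=F$ satisfies

$$W(z)\le e^{-\frac n2(1+w-\rho_F)+o(n)}=e^{-\frac n2(1+I_F)+o(n)}\,e^{\frac n2(\Psi_F-\kappa w)}.$$

By (2.4), the non-tame sets contribute at most $e^{-n/2-(c_*-\zeta/4)n+o(n)}$. Since $I_F\ge0$ always, all sets together contribute at most $e^{-n/2+o(n)}$.

For larger models, $G\succeq p^{-2}I$ gives $W(z)\le p^{-(1+\delta)|z|}$, and so

$$\sum_{w(z)>K}W(z)\le2e^{-\delta Kn/(4+2\delta)}.\tag{2.5}$$

Finally $W(z^*)\ge e^{-n/2-o(n)}$ by (E1) and (E3). ∎

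### 2.3 Mixing Guarantee in Terms of Posterior Probability

Fix $\theta$ as in Lemma 2.3. We assume the usual $\beta$-min condition, with a large constant $B=B(\delta,\alpha,\zeta)$:

$$\min_{j\in z^*}|\beta_j^*|\ge B\sqrt{\log p/n}.\tag{2.6}$$

In the *capped case*, the state space is $\{|z|\le u\}$, where $u=\lfloor\bar wn/(2L)\rfloor$ for a fixed $\bar w\in(0,w_*-\zeta]$. This space does not meet $\mathcal B$.

**Lemma 2.4.** Under (2.6) there is a matrix $\Phi$ on the state space with the following properties.

- Its rows indexed by $\mathcal B\cup\{z^*\}$ vanish, and its other rows are probability vectors.
- If $\Phi(z,z')>0$, then $\pi(z')>\pi(z)$, and $z'$ differs from $z$ by one flip or, in the capped case, possibly by one swap.
- Entrywise, $\pi\Phi\le o(1)\,\pi$.

*Proof.* Take $z\notin\mathcal B\cup\{z^*\}$. Put $F=z\setminus z^*$, $M=z^*\setminus z$, $w=w(F)$, $\tilde b=b(z\cup z^*)$ and $\Delta=R(z)-R(z\cup z^*)$. For $i\in z'\subset z\cup z^*$, (E1), (2.2) and (2.3) give

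$$Q_i(z'-i)\le Ce^{-L+(1+o(1))\lambda_i(z')},\qquad\text{where }\lambda_i(z')=nb_i(z')^2/2.\tag{2.7}$$

Let $H$ be a large constant.

*Case 1: $\Delta>HL|M|$.* By (2.2) and (E1), $\Delta\le C\sum_{j\in M}(R(z)-R(z+j))$. So some $j\in M$ has

$$\Gamma:=R(z)-R(z+j)\ge c\Delta/|M|\ge cHL.$$

For large $H$ this gives $Q_j(z)\ge p^3$, and we send $z$ to $z+j$.

If the cap forbids this move, then $|F|\ge u-k\gg k$. By (2.2), $\|b_F(z+j)\|^2\le2w+C\Delta/n\le 2w+Ck\Gamma/n$. Hence some $i\in F$ has $\lambda_i(z+j)\le2L+o(\Gamma)$. By (2.7),

$$\pi(z+j-i)/\pi(z)\ge ce^{\Gamma/3-3L}\ge p^3,$$

and we send $z$ to $z+j-i$ instead.

*Case 2: $\Delta\le HL|M|$.* Put $\mu=\sqrt{L|M|/n}$. By (2.2) and tameness,

$$\|b(z)-\tilde b\|\le C\sqrt H\mu,\qquad\|\tilde b-b(z^*)\|\le C\sqrt w.$$

Since $b_M(z)=0$, (2.6) and (E4) give

$$(cB-C)\mu\le\|b_M(z^*)\|\le C\sqrt H\mu+C\sqrt w.$$

For large $B$ it follows that $|M|\le|F|$, so $F\ne\emptyset$, and that $\|b(z)-\tilde b\|\le\theta\sqrt w/4$. Thus $\|b_F(z)\|^2\le(1-\theta/4)w$. Equivalently, the average of $\lambda_i(z)$ over $F$ is at most $(1-\theta/4)L$.

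By Markov's inequality, at least $\theta|F|/8$ indices $i\in F$ have $\lambda_i(z)\le(1-\theta/8)L$. We send $z$ to $z-i$ with $i$ uniform among them. Each such $i$ satisfies

$$Q_i(z-i)\le p^{-\theta/8},\qquad R(z-i)\le R(z^*)+HLk+3L\le(1+\eta_n)n.$$

*Inflow.* Fix $z'$ and let $m=|z'\setminus z^*|$. Case 1 has at most $2p^2$ sources leading to $z'$, so it contributes at most $2\pi(z')/p$.

If some Case 2 move leads to $z'$, then (E3) applies to $z'$ and $|z'\triangle z^*|\le2m+1$. Every such source $z'+i$ has $Q_i(z')\le p^{-\theta/8}\min\{1,p^{\delta/8}Q_i(z')\}$. So Case 2 contributes at most

$$\pi(z')\cdot\frac{8}{\theta(m+1)}\cdot p^{-\theta/8}(2m+1)=o(1)\,\pi(z').\qquad∎$$

Summing the last property over all states of the uncapped space shows that $\pi(z^*)\to1$.

**Lemma 2.5.** Let $T=24p$ for collapsed Gibbs, $T=144p^{3+\delta}$ for blocked Gibbs, and $T=48up$ for add-delete-swap in the capped case. Let $\mathcal D$ be the Dirichlet form of the chain. Under (2.6), every $f$ with $f(z^*)=0$ satisfies

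$$\sum_z\pi(z)f(z)^2\le4\sum_{z\in\mathcal B}\pi(z)f(z)^2+T\,\mathcal D(f),\tag{2.8}$$

where the sums are over the state space.

*Proof.* Let $\mathcal D_0(f)=\sum_{z,z'}\pi(z)\Phi(z,z')(f(z)-f(z'))^2$. Sum the inequality

$$f(z)^2\le\tfrac32f(z')^2+3(f(z)-f(z'))^2$$

against $\pi(z)\Phi(z,z')$, and use $\pi\Phi\le\pi/2$. This gives (2.8) with $12\mathcal D_0$ in place of $T\mathcal D$. A move of $\Phi$ has probability at least $1/(2p)$ under collapsed Gibbs and at least $1/(4up)$ under add-delete-swap, which settles those two chains.

For blocked Gibbs, $\mathcal D(f)=\mathbb E\operatorname{Var}(f\mid\beta)$. For each $j$ this is at least

$$\mathbb E\operatorname{Var}(f\mid\beta,z_{-j})=\sum_{z\not\ni j}\pi(z)\,\mathbb E\Big[\frac{O}{1+O}\,\Big|\,z\Big]\big(f(z+j)-f(z)\big)^2,$$

where

$$O=\frac{\pi(\beta,z+j)}{\pi(\beta,z)}=\exp\Big\{-L+\tfrac n2(1-G_{jj})\beta_j^2+\beta_jX_j^\top(y-X_z\beta_z)\Big\}.$$

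Given $z$, the coordinate $\beta_j\sim\mathcal N(0,1/n)$ is independent of $\beta_z$. With probability at least $1/3$, we have $n\beta_j^2\le1$ and the last term of the exponent is nonnegative. So the conditional expectation is at least $e^{-L}/12$. Averaging over $j$ gives $\mathcal D\ge e^{-L}\mathcal D_0/(12p)$. ∎

**Theorem 2.6.** Under (2.6), the following hold with high probability.

(a) Let $P$ be the blocked or collapsed Gibbs kernel, with $T$ as in Lemma 2.5. For every $z_0$ with $\pi(z_0)\ge e^{-(c_*-\zeta)n}$,

$$\|P^N(z_0,\cdot)-\pi\|_{\rm TV}\le e^{-cn}\qquad\text{for all }N\ge CnT.$$

(b) In the capped case, add-delete-swap has spectral gap at least $1/(48up)$ and worst-case mixing time $O(up(n+\|y\|^2))$.

*Proof.* Part (b) follows from (2.8), in which the sum over $\mathcal B$ is empty, and from the bound $\log(1/\pi(z))\le C(n+\|y\|^2)$ for $|z|\le u$.

For (a), let $s=\lceil c_*nT\rceil$. By (2.8), the kernel killed on $\mathcal B\cup\{z^*\}$ has $L^2(\pi)$ norm at most $1-1/T$. So the chain avoids this set for $s$ steps with probability at most $\pi(z_0)^{-1/2}e^{-s/T}\le e^{-c_*n/2}$. By stationarity, it visits $\mathcal B$ by time $s$ with probability at most

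$$(s+1)\pi(\mathcal B)/\pi(z_0)\le e^{-\zeta n/2+o(n)}.$$

Hence it hits $z^*$ by time $s$ with probability at least $1-e^{-cn}$.

Now let $f_N=P^N(z^*,\cdot)/\pi$, which takes values in $[0,2]$. Applying (2.8) to $f_N-f_N(z^*)$ gives $\operatorname{Var}f_N\le16\pi(\mathcal B)+T\mathcal D(f_N)$. Positive semidefiniteness gives $\operatorname{Var}f_{N+1}\le\operatorname{Var}f_N-\mathcal D(f_N)$. Therefore

$$\operatorname{Var}f_N\le2e^{-N/T}+16\pi(\mathcal B).$$

The strong Markov property yields the claim for $N\ge2s$. ∎

A final draw from $\pi(\beta\mid z)$ transfers the bound to $(\beta,z)$. The hypothesis can also be checked from the data, because (2.1) and Lemma 2.3 give

$$-\log\pi(z_0)=L|z_0|+\tfrac12(R(z_0)-n)+o(n)\qquad\text{whenever }w(z_0)\le K.$$

Using $R(z_0)\le R(z^*)$ for $z_0\supset z^*$, and $R(\emptyset)=\|y\|^2$, we obtain the following.

**Corollary 2.7.** The conclusion of Theorem 2.6(a) holds for every $z_0\supset z^*$ with at most $(c_*-2\zeta)n/L$ false positives. It holds for the empty model if $\|\beta^*\|^2\le2c_*-4\zeta$.

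For Gaussian designs, this replaces the $p^{\Theta(t)}$ bound of [9] by a polynomial that does not depend on $t$.

### 2.4 Mixing Guarantee in Terms of False Positives

A start with almost $t_*$ false positives can be less probable than the traps, so stationarity no longer keeps the chain away from them. We show directly that deletions outpace additions at every size up to $t_*$.

**Theorem 2.8.** Suppose $\min_{j\in z^*}|\beta_j^*|\ge B$ for a large constant $B=B(\delta,\alpha)$, and let $P$ be the collapsed Gibbs kernel. With high probability, uniformly over all $z_0\supset z^*$ with $w(z_0\setminus z^*)\le w_*-\zeta$,

$$\|P^N(z_0,\cdot)-\pi\|_{\rm TV}=o(1)\qquad\text{for all }N\ge Cp\log n.$$

*Proof.* Let $z=z^*\cup F$ with $0<w(F)\le w_*-\zeta/2$. For a constant $\theta'\in(0,1/4)$, put

$$F_2=\{i\in F:\lambda_i(z)\le(1-\theta')L\},\qquad F_1=F\setminus F_2.$$

We claim that for small $\theta'$,

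$$|F_2|-a(F)\ge c|F|.\tag{2.9}$$

First suppose $w(F)\le w_0$, a small constant. By (E4), the entries of $X_F^\top r(z^*)/n$ are at most $\sqrt{L/n}$ in absolute value. By (2.2) and (E1), this vector is within squared distance $Cw_0|F|L/n$ of $b_F(z)$. Each $i\in F_1$ has $|b_i(z)|\ge\sqrt{3L/(2n)}$, so $|F_1|\le Cw_0|F|$. By (E3), $a(F)\le|F|/(1+\delta/2)$. This gives (2.9) once $w_0$ is small.

Next suppose $w(F)\ge w_0$. Put $w_i=w(F_i)$ for $i=1,2$, and $\bar a=2La(F)/n$. By (E2),

$$\Psi_F+(1-\kappa)\bar a\le\kappa(w_1+w_2)+o(1),\qquad\rho_F/g_F\ge(1-\theta')w_1-o(1).$$

Suppose that $w_2-\bar a\le\theta'$ along a sequence with $\theta'\to0$ and $n\to\infty$. By compactness there is a limit point with

$$\Psi(g,\rho)+(1-2\kappa)w_2\le\kappa w_1,\qquad w_1\le\rho/g,\qquad w_0\le w_1+w_2<w_*.$$

Recall that $\kappa<1/2$. If $w_1=0$, then $w_2=0$, which is impossible. If $w_1>0$, then Lemma 2.2(ii) gives $w_1\ge w_*$, which is also impossible. So $w_2-\bar a>\theta'$ for small $\theta'$ and large $n$, proving (2.9).

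By (2.7), a selected $i\in F_2$ is deleted with probability $1-o(1)$. Let $P_-$ and $P_+$ be the one-step probabilities that $|F|$ decreases and increases. Since $P_+\le a(F)/p$ and $P_-\le|F|/p$, (2.9) gives

$$P_--P_+\ge c|F|/p\ge cP_-.$$

For $j\in z^*$, (E2) gives $|b_j(z)|\ge B-C$. By (2.2) and (2.3), a true variable is then dropped with probability at most $e^{-n}$ per step.

Stop the chain when $F=\emptyset$, when $w(F)>w_*-\zeta/2$, or when a true variable is dropped. By the drift bound, it is still running at time $N$ with probability at most $n(1-c/p)^N$. The stopped process $(1-c)^{-|F|}$ is a supermartingale, so the second exit has probability at most $(1-c)^{\zeta n/(4L)}=o(1)$.

Thus the chain reaches $z^*$ within $Cp\log n$ steps with probability $1-o(1)$. Started from $z^*$, its distance to $\pi$ never exceeds $1-\pi(z^*)=o(1)$. ∎

## 3. Spurious Modes Above the Threshold

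This section needs no $\beta$-min condition. Fix $g>0$, $\rho\in(0,1)$ and $w$ with

$$\Psi(g,\rho)/\kappa<w<v:=\rho/g.\tag{3.1}$$

Put $m=\lceil wn/(2L)\rceil$. Take $K$ with $\delta K/(4+2\delta)\ge w+2$, and use the event $\mathcal E$ with $K+w+1$ in place of $K$.

### 3.1 Existence by Planting

We plant a trap in the design, and then show that the unmodified design is close enough to contain it as well.

**Lemma 3.1.** With high probability there is a set $F$ of size $m$ such that the following hold with $U=z^*\cup F$ and $x=\mathbf 1_F/\sqrt m$.

(i) $\|G_U-I+(1-g)xx^\top\|=o(1)$, $\|b(U)-\beta^*-\sqrt v\,x\|=o(1)$, and $R(U)=n(1-\rho)+o(n)$.

(ii) For every $A$ disjoint from $U$ with $w(A)\le K$,

$$\|G_{U,A}\|\le C\sqrt{w(A)}+o(1),\qquad R(U)-R(U\cup A)\le2|A|\log p+o(n).$$

*Proof.* Condition on $\epsilon$ and $X_{z^*}$. Put $\hat\epsilon=\epsilon/\|\epsilon\|$ and $s=g(1-\rho)$. Form $m$ disjoint groups of $\ell=\lfloor(p-k)/m\rfloor$ null columns. By (3.1),

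$$m\log\ell=\kappa wn/2+o(n)>n\Psi(g,\rho)/2.$$

To define the planted design $\tilde X$, start from Gaussian null columns and form $F$ by choosing one column uniformly from each group. Replace the corresponding block $Y$ by

$$Y\big(I-(1-\sqrt s)xx^\top\big)+\sqrt{ng\rho}\;\hat\epsilon x^\top.$$

*Step 1: planting costs $o(n)$ relative entropy.* For $J\subset F$, let $q_J$ be the density of the planted columns in $J$ with respect to the standard Gaussian law. Put $\nu=|J|/m$. These columns differ from standard Gaussian ones only through their normalized sum, which has law $\mathcal N(\sqrt{\nu ng\rho}\,\hat\epsilon,\,(1-\nu+\nu s)I_n)$. The function $\varphi(t)=t-1-\log t$ is convex and vanishes at $1$, so

$$\mathbb E\log q_J=\tfrac n2\big(\nu g\rho+\varphi(1-\nu+\nu s)\big)\le\tfrac{\nu n}2\Psi(g,\rho)\le|J|\log\ell.$$

Moreover, $\log q_J-\mathbb E\log q_J$ has the form $\langle h,\xi\rangle+h'(\|\xi\|^2-n)$, where $\xi\sim\mathcal N(0,I_n)$, $\|h\|\le C\sqrt n$ and $|h'|\le C$. By Bernstein's inequality, the expected maximum of these $2^m$ variables is at most $C(\sqrt{nm}+m)=o(n)$.

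The likelihood ratio $\Lambda$ of $\tilde X$ to $X$ is an average over the $\ell^m$ possible planted sets. Grouping these sets by their intersection $J$ with $F$ gives

$$\mathbb E[\Lambda\mid F,\tilde X_F]\le\sum_{J\subset F}\ell^{-|J|}q_J.$$

By Jensen's inequality,

$$\mathrm{KL}(\tilde X\,\|\,X)=\mathbb E\log\Lambda\le m\log2+\mathbb E\max_J\,(\log q_J-\mathbb E\log q_J)=o(n).$$

Talagrand's inequality [15] states that $W_2^2(\mu,\mathcal N(0,I))\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,I))$ for every law $\mu$ in every dimension, where $W_2$ is the Wasserstein distance. So we can couple $X$ with $(\tilde X,F)$ so that $X-\tilde X$ has Frobenius norm $o(\sqrt n)$ with high probability.

*Step 2: properties of $\tilde X$.* Since $|U|=o(n)$, the Gaussian block on $U$ before planting has normalized Gram matrix $I+o(1)$, and its product with $\hat\epsilon$ has norm $o(\sqrt n)$. Hence

$$\tilde X_U^\top\tilde X_U/n=I-(1-g)xx^\top+o(1),\qquad\tilde X_U^\top\epsilon/n=\sqrt{g\rho}\,x+o(1).\tag{3.2}$$

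Given $F$ and $\tilde X_U$, the other columns are standard Gaussian. Put $t_A^2=(2|A|+4)\log p$. Each of the following fails with probability at most $2p^{-|A|-2}$.

- By Gaussian concentration, the projection of $\tilde X_A$ on the span of $\tilde X_U$ has norm at most $\sqrt{|U|}+\sqrt{|A|}+t_A$.
- Adding $A$ projects the least-squares residual of $\epsilon$ on a uniform $|A|$-dimensional subspace of a space of dimension $n'=n-|U|$. By concentration on the sphere, the fraction of its squared norm that is removed is at most $\big(\sqrt{|A|/n'}+t_A/\sqrt{n'-2}\big)^2=2|A|\log p/n+o(1)$.

A union bound over $A$ gives (ii) for $\tilde X$, with least-squares residuals in place of $R$.

*Step 3: transfer to $X$.* The perturbation changes (3.2) and $G_{U,A}$ by $o(1)$. Part (i) then follows from the normal equations, since the ridge term is negligible by (4.2) below. By (E1), the least-squares coefficients of $\epsilon$ on $X_{U\cup A}$ have bounded norm. Using the same coefficients for $\tilde X$ shows that its residual sum of squares on $U\cup A$ is at most $R(U\cup A)+o(n)$. This gives (ii). ∎

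### 3.2 Slow Mixing

Take $U$ and $F$ from Lemma 3.1. For a model $z$, write $D=F\setminus z$, $A=z\setminus U$ and $d(z)=w(D)+w(A)$. By (2.1) and Lemma 2.3,

$$\pi(U)=e^{-(w-\rho)n/2+o(n)}.\tag{3.3}$$

Blocked Gibbs can change any number of indicators at once, so we need a barrier in $\beta$ as well as in $z$.

**Lemma 3.2.** There are constants $0<d_1<d_2$ and $r_0>0$ such that, with $\mathcal C=\{\beta:\|\beta_F-\sqrt v\,x\|\le r_0\}$:

(i) $\pi(d\le d_2)\le e^{-cn}$ and $\pi(d_1\le d\le d_2)\le e^{-cn}\pi(U)$;

(ii) the set of $(\beta,z)$ on which exactly one of $\beta\in\mathcal C$ and $d(z)\le d_2$ holds has probability at most $e^{-cn}\pi(U)$.

*Proof.* By (2.5), models with $w(A)>K$ have total probability at most $e^{-n}\pi(U)$, and we discard them. For the others, put $\Delta(z)=R(z)-R(U\cup A)\ge0$ and $\delta'=\delta/(2+\delta)$. Since $kL=o(n)$, (2.1) and Lemma 3.1(ii) give

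$$\frac{\pi(z)}{\pi(U)}\le p^{-|A|}\exp\Big\{\frac n2\big(w(D)-\delta'w(A)\big)-\frac{\Delta(z)}2+o(n)\Big\}.\tag{3.4}$$

Also $\sum_zp^{-|A|}\le e\,2^{|U|}=e^{o(n)}$. Every sum over models below is therefore controlled by its largest exponential factor. In particular, for each fixed $d'$,

$$\pi(d\le d')\le e^{d'n/2+o(n)}\pi(U).\tag{3.5}$$

Lemma 2.2(ii) gives $w-\rho\ge2c_*$. So (3.3) and (3.5) prove the first claim whenever $d_2<2c_*$.

Next we bound $\Delta(z)$ from below for small $d=d(z)$. Let $\tilde b=b(U\cup A)$. By (2.2) and Lemma 3.1(ii),

$$\|\tilde b-b(U)\|\le C\sqrt d+o(1).\tag{3.6}$$

The normal equations give $\tilde b_U-b(U)=-G_U^{-1}G_{U,A}\tilde b_A$, which has norm at most $Cd+o(1)$. Since $\|x_D\|^2=w(D)/w+o(1)$, it follows that

$$\|\tilde b_D\|^2\ge\frac vw\,w(D)-Cd^{3/2}-o(1).$$

The $U\times U$ block of $G_{U\cup A}^{-1}$ equals $I+(1/g-1)xx^\top+O(d)+o(1)$. Its $D\times D$ block, which is the inverse of $G_{D|(U\cup A)\setminus D}$, therefore has norm at most $1+Cd+o(1)$. As $z\subset(U\cup A)\setminus D$, (2.2) yields

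$$\Delta(z)\ge n\Big(\frac vw\,w(D)-Cd^{3/2}\Big)-o(n).$$

Put $c_0=\min\{v/w-1,\delta'\}>0$. The exponent in (3.4) is then at most $\frac n2(-c_0d+Cd^{3/2})+o(n)$. Fixing $d_2$ small proves (i) for every $d_1\in(0,d_2)$.

For (ii), first suppose $d(z)>d_2$. Given $z$, we have $\beta_D\sim\mathcal N(0,I/n)$ in dimension $o(n)$. The event $\beta\in\mathcal C$ forces $\|\beta_D\|\ge\sqrt v\|x_D\|-r_0$, so

$$\pi(\mathcal C\mid z)\le\exp\Big\{-\frac n2\Big(\frac vw\,w(D)-Cr_0\Big)+o(n)\Big\}.$$

With (3.4), these models contribute at most $e^{\frac n2(-c_0d_2+Cr_0)+o(n)}\pi(U)$. Fix $r_0$ so small that this rate is negative.

It remains to bound the probability that $\beta\notin\mathcal C$ and $d(z)\le d_2$. By (i) we may assume $d(z)<d_1$. By (3.4), such models with $\Delta(z)>2d_1n$ have total probability at most $e^{-d_1n/2+o(n)}\pi(U)$.

For the rest, (2.2) and (3.6) give $\|b_F(z)-\sqrt v\,x\|\le C\sqrt{d_1}+o(1)\le r_0/2$ when $d_1$ is small. Given $z$, the vector $\beta_F$ is Gaussian of dimension $o(n)$, with mean $b_F(z)$ and covariance at most $CI/n$. Hence $\pi(\mathcal C^c\mid z)\le e^{-cr_0^2n}$. By (3.5), taking $d_1$ small compared with $r_0^2$ finishes the proof. ∎

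**Theorem 3.3.** Under (3.1), with high probability there is a model $U\supset z^*$ that has $\lceil wn/(2L)\rceil$ false positives, satisfies (3.3), and has the following property. Started from $\pi(\cdot\mid z=U)$, each chain below stays at total variation distance at least $1-e^{-cn}$ from its target for $e^{cn}$ steps:

(a) blocked Gibbs;

(b) any chain on $z$ or on $(\beta,z)$ whose updates preserve $\pi$ and change $o(n/\log p)$ indicators each;

(c) any such chain for $\pi(\cdot\mid|z|\le u)$, where $u\ge|U|$.

For every $\zeta>0$, the parameters can be chosen so that $w\le w_*+\zeta$, or so that $\pi(U)\ge e^{-(c_*+\zeta)n}$.

*Proof.* The initial law is bounded by $\pi(\cdot)/\pi(U)$, and invariant updates preserve this bound. At any given time, the chain is therefore in a set of probability $e^{-cn}\pi(U)$ with probability at most $e^{-cn}$.

In (b) and (c), an update changes $d$ by $o(1)$. So the chain cannot leave $\{d\le d_2\}$ without visiting $\{d_1\le d\le d_2\}$.

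In (a), each half-step changes only $\beta$ or only $z$. As long as the chain avoids the set in Lemma 3.2(ii), both $\beta\in\mathcal C$ and $d(z)\le d_2$ remain true.

A union bound over time, with a smaller $c$, keeps each chain in $\{d\le d_2\}$ for $e^{cn}$ steps. This set has exponentially small target probability by Lemma 3.2(i). In (c) we also use $\pi(|z|\le u)\ge\pi(z^*)=e^{-o(n)}$. The last assertion follows from Lemma 2.2(i). ∎

Class (b) includes collapsed Gibbs, informed Metropolis samplers with local moves, and the coordinatewise sampler of [9].

## 4. Statistical Properties of Overfitted Models

We now justify the event $\mathcal E$. With high probability, $\big|\|\epsilon\|^2-n\big|\le\eta_nn/2-1$, and we condition on such an $\epsilon$. Then $R(z^*)\le\|\epsilon\|^2+1\le(1+\eta_n/2)n$.

### 4.1 Warm-up: Adding One Variable

**Lemma 4.1.** Fix $z$ with $w(z\setminus z^*)\le K$. Condition on $X_{z\cup z^*}$, and suppose $R(z)\le(1+\eta_n)n$. For all $\mu\ge1$ and $s\ge0$,

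$$\mathbb E\exp\Big\{s\sum_{j\notin z\cup z^*}\min\{1,\mu Q_j(z)\}\Big\}\le\exp\{p\mu\,e^{s-L+o(L)}\}.$$

*Proof.* Fix a small $\eta>0$. The quantity $nG_{j|z}$ is at least the squared distance from $X_j$ to the span of $X_z$, which is $\chi^2_{n-|z|}$. It exceeds $(1-\eta)n$ except with probability at most $e^{-2L}$. On that event, (2.2) and (2.3) give

$$Q_j\le2e^{-L+(1+2\eta)\xi^2/2},\qquad\text{where }\xi=X_j^\top r(z)/\|r(z)\|\sim\mathcal N(0,1).$$

Using $\min\{1,t\}\le t^{1-2\eta}$, we get $\mathbb E\min\{1,\mu Q_j\}\le C_\eta\,\mu\,e^{-(1-2\eta)L}$. The summands are independent, and $\mathbb Ee^{sV}\le\exp(e^s\mathbb EV)$ for any $V\in[0,1]$. Since $\eta$ is arbitrary, the claim follows. ∎

### 4.2 Uniform Large Deviations

**Proposition 4.2.** For every fixed $K$, the event $\mathcal E$ holds with high probability.

*Proof.* *(E1) and (E2).* For a unit vector $x$, put

$$g(x)=\frac{\|Xx\|^2}n,\qquad\rho(x)=\frac{\langle Xx,\hat\epsilon\rangle^2}{\|Xx\|^2},\qquad\Psi(x)=\Psi(g(x),\rho(x)),$$

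where $\hat\epsilon=\epsilon/\|\epsilon\|$. Splitting $Xx$ along $\hat\epsilon$ and its orthogonal complement gives

$$n\Psi(x)=\xi^2+V-n-n\log(V/n),\tag{4.1}$$

with independent $\xi\sim\mathcal N(0,1)$ and $V\sim\chi^2_{n-1}$. For a fixed small $\eta>0$, Stirling's formula gives

$$\mathbb Ee^{(1-\eta)n\Psi(x)/2}=\eta^{-1/2}\Big(\frac ne\Big)^{(1-\eta)n/2}\frac{(2/\eta)^{(\eta n-1)/2}\,\Gamma(\frac{\eta n-1}2)}{2^{(n-1)/2}\,\Gamma(\frac{n-1}2)}=e^{o(n)}.$$

Apply Lemma 4.1 to $z=z^*\cup F$ with $\mu=1$ and $s=(1-\eta)(1-\kappa)L$. The resulting bound is $e^{o(n)}$, because $pe^{-\kappa L}=p^\alpha=ne^{o(L)}$. So for $x$ supported on $z^*\cup F$, the variable

$$S(F,x)=\tfrac n2\Psi(x)+(1-\kappa)L\,a(F)$$

satisfies $\mathbb Ee^{(1-\eta)S(F,x)}\le e^{o(n)}$.

For each $F$, take an $\eta$-net of the unit sphere on $z^*\cup F$ with at most $(3/\eta)^{k+|F|}=e^{o(n)}$ points. The number of sets $F$ of a given size $m$ is at most $(ep/m)^m\le e^{\kappa w(F)n/2+o(n)}$. By Markov's inequality, with high probability

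$$\sum_F\ \sum_{x\text{ in the net}}e^{(1-\eta)S(F,x)-\kappa w(F)n/2}\le e^{\eta n}.$$

In particular $S\le Cn$ on the nets, with $C$ independent of $\eta$. Removing the factor $1-\eta$ thus costs at most $C\eta n$ in the exponent.

This bound also gives $g(x)\le C$ on the nets, so $\|X_{z^*\cup F}\|\le C\sqrt n$. By (4.1), $\Psi(x)$ is a Lipschitz function of $Xx/\sqrt n$ on a fixed neighborhood of any given sublevel set. Passing from the net to the sphere therefore changes $\Psi$ by at most $C\eta$. Letting $\eta\to0$ slowly, we obtain (2.4) with $\max_x\Psi(x)$ in place of $\Psi_F$. Taking $x$ to be an eigenvector gives (E1).

Let $h$ be the least-squares coefficient vector of $\epsilon$ on $X_U$, where $U=z^*\cup F$. It has bounded norm by (E1). Since $\|\beta^*\|\le\tau_1$,

$$b(U)-\beta^*-h=-p^{-2}G_U^{-1}(h+\beta^*)=o(1),\qquad R(U)=\|\epsilon-Xh\|^2+O(1).\tag{4.2}$$

Define $(g_F,\rho_F)=(g(x),\rho(x))$ at $x=h/\|h\|$. Then $ng_F\|h\|^2=\|Xh\|^2=\rho_F\|\epsilon\|^2$, which completes (E2).

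*(E3).* Apply Lemma 4.1 with $\mu=p^{\delta/8}$ and $s=(1+3\delta/4)\log p$. The bound is $\exp(p^{-\delta/8+o(1)})\le2$. A model with $|z\triangle z^*|=d$ therefore violates (E3) with probability at most $2p^{-(1+c)\max\{d,1\}}$. There are at most $p^d$ such models, so a union bound applies.

*(E4).* Given $X_{z^*}$, each $X_j^\top r(z^*)$ with $j\notin z^*$ is centered Gaussian with variance at most $(1+\eta_n)n$. Since $L=(2+\delta)\log p$, a union bound gives the first claim.

For the second, condition on $X$ instead of $\epsilon$. With high probability $G_{z^*}\succeq I/2$. The vector $b(z^*)-\beta^*$ is then Gaussian, with covariance at most $2I/n$ and mean of norm at most $2/(p\sqrt n)$. A union bound over its coordinates finishes the proof. ∎

## 5. Discussion

On a Gaussian design, the number of false positives has little effect on convergence until it reaches an explicit multiple of $n/\log p$. Beyond that point, some starts make the cost exponential. The critical size $t_*$ depends only on $n$, $p$ and the prior, so a safe cap can be computed in advance. The traps persist when the signal is strong and the posterior concentrates on the truth.

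The results have three limits. First, for blocked Gibbs the threshold is sharp in posterior probability, but in the number of false positives we locate it only between $c_*n/L$ and $t_*$. For $\delta=1$ and $\alpha=0$ these are about $1.14\,n/\log p$ and $1.22\,n/\log p$. Second, the lower bound shows that bad starts exist, and does not say that a standard estimator would return one. Third, the upper bounds use $\beta$-min conditions, with coefficients of constant size in Theorem 2.8, and we have not treated correlated designs or unknown noise variance.

## References

[1] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, FOCS, 2008.

[2] Y. Atchadé and A. Bhattacharyya, *An approach to large-scale quasi-Bayesian inference with spike-and-slab priors*, arXiv:1803.10282, 2018.

[3] Y. F. Atchadé, *Approximate spectral gaps for Markov chain mixing times in high dimensions*, SIAM J. Math. Data Sci., 3 (2021), pp. 854–872.

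[4] H. Chang and Q. Zhou, *Dimension-free relaxation times of informed MCMC samplers on discrete spaces*, arXiv:2404.03867, 2024.

[5] Z. Chen, C. Sheehan, and I. Zadik, *On the low-temperature MCMC threshold: the cases of sparse tensor PCA, sparse regression, and a geometric rule*, arXiv:2408.00746, 2024.

[6] D. A. Freedman, *A note on screening regression equations*, Amer. Statist., 37 (1983), pp. 152–155.

[7] A. M. Frieze, *On the independence number of random graphs*, Discrete Math., 81 (1990), pp. 171–175.

[8] D. Gamarnik and I. Zadik, *Sparse high-dimensional linear regression. Estimating squared error and a phase transition*, Ann. Statist., 50 (2022), pp. 880–903.

[9] Q. Jiang, *From estimation to sampling for Bayesian linear regression with spike-and-slab prior*, arXiv:2307.05558, 2023.

[10] S. Kumar, P. Sarkar, K. Tian, and Y. Zhu, *Spike-and-slab posterior sampling in high dimensions*, arXiv:2503.02798, 2025.

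[11] S. Kumar, P. Sarkar, K. Tian, and Y. Zhu, *High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression*, arXiv:2609.08873, 2026.

[12] L. Lovász and M. Simonovits, *Random walks in a convex body and an improved volume algorithm*, Random Structures Algorithms, 4 (1993), pp. 359–412.

[13] D. Pollard and D. Yang, *Rapid mixing of a Markov chain for an exponentially weighted aggregation estimator*, arXiv preprint, 2019.

[14] A. Sinclair, *Improved bounds for mixing rates of Markov chains and multicommodity flow*, Combin. Probab. Comput., 1 (1992), pp. 351–370.

[15] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal., 6 (1996), pp. 587–600.

[16] R. Venkataramanan, A. Joseph, and S. Tatikonda, *Lossy compression via sparse linear regression: performance under minimum-distance encoding*, IEEE Trans. Inform. Theory, 60 (2014), pp. 3254–3264.

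[17] Y. Yang, M. J. Wainwright, and M. I. Jordan, *On the computational complexity of high-dimensional Bayesian variable selection*, Ann. Statist., 44 (2016), pp. 2497–2532.
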